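\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Two Points of the Expected Mean/Max Trajectory\\ Characterize the Domains of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean/max statistic of the $n$ largest excesses of a sample was proposed by Rochet and Serra as a way to read the index of a Generalized Pareto tail. We ask whether it can also certify that such a tail exists. In this paper, we prove that an arbitrary distribution lies in a max-domain of attraction if and only if the expected mean/max statistics of two consecutive orders $n-1$ and $n$ converge as the sample grows, the second limit being neither $1/n$ nor $1$. For $n=2$, one bounded expectation thus characterizes all the domains, without moment or smoothness conditions. For instance, the Gumbel domain corresponds exactly to the limit $\log 2$. For every large $n$, the order $n$ alone is not enough: we construct a distribution outside every domain of attraction for which its expectation does not depend on the sample size.
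\end{abstract}

\section{Introduction}

Statistics of extremes rests on the assumption that the distribution $F$ of the data belongs to a max-domain of attraction. By the theorem of Balkema, de Haan \cite{BdH} and Pickands \cite{P}, this means that the excesses over a high threshold approximately follow a Generalized Pareto Distribution (GPD); see \cite{dHF} for a general account. We denote its shape by $k$, with $k=0$ for the exponential distribution, $k=1$ for the uniform and $k<0$ for heavy tails.\\

Given the order statistics $Y_{(1)}\le\dots\le Y_{(N)}$ of a sample, Rochet and Serra \cite{RS} classify the tail by means of the mean/max trajectory
\begin{equation}\label{traj}
\tau_{n,N}=\frac{\sum_{i=1}^n (Y_{(N-n+i)}-Y_{(N-n)})}{n\,(Y_{(N)}-Y_{(N-n)})},\qquad n=1,2,\dots
\end{equation}
They compare it with its typical values under a GPD, which takes the existence of a GPD limit for granted. We study the converse question. If the trajectory settles down on average as $N\to\infty$, must $F$ have a GPD tail? And how many points of the trajectory are needed?\\

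Converse theorems of this kind are well developed for regular variation. It can be deduced from the limit law of a quotient of upper order statistics \cite{SS} or of ordered Poisson points \cite{KM,IMR}, from the expected sum/max ratio of a whole positive sample \cite{BT}, or from the convergence of Hill's estimator \cite{M}. These statistics use a fixed origin and detect power tails. Analytic criteria in terms of iterated tail integrals go back to de Haan \cite{dH}. Their location-free forms involve moments of the excesses and restrict the index \cite{BdH}, as does the converse theorem for the mean excess plot in \cite{GR}. Lo \cite{Lo} gave nine statistics whose joint convergence characterizes the union of all domains, and asked how far this number can be reduced. Expectations of location and scale invariant functions of a few top order statistics are the basis of the extreme U-statistics of \cite{OSZ}, where the domain of attraction is again an assumption.\\

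We show that the expectations of any two consecutive points of the trajectory decide whether $F$ is in a domain of attraction, and in which one. No condition is placed on $F$, and convergence in distribution is not assumed. As $\tau_{1,N}=1$, the single sequence $\E\tau_{2,N}$ suffices. To our knowledge, no such characterization by the expectation of one function of finitely many top order statistics was known. It is not automatic: it fails for $\E\tau_{n,N}$ alone whenever $n$ is large.\\

The difficulty is that both the origin and the scale in \eqref{traj} are random, so that the expectation is a nonlinear transform of the quantile function. We use P\'olya peaks, as Drasin and Shea \cite{DS} did for linear transforms. The new ingredient is a combination of two consecutive expectations that obeys a comparison principle with respect to every GPD.\\

The characterization is proved in Section \ref{sec:two}, and the counterexample is constructed in Section \ref{sec:one}. Section \ref{sec:appli} gives versions for one sample path and for fixed thresholds. The Tauberian, compactness and regularity arguments are gathered in the Appendix.

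\section{Criterion to recognize a Generalized Pareto tail}\label{sec:two}

Let $Y_1,\dots,Y_N$ be independent with an arbitrary distribution function $F$ on $\mathbb R$. For $z\in[0,\infty)^n$, let $\tau(z)\in[1/n,1]$ be the mean of the coordinates divided by their maximum. We set $\tau(0)=1$ and use the same convention in \eqref{traj}.

Let $U(v)=\inf\{x:F(x)\ge 1-v\}$. For a nonincreasing function $V$ and for $k\in\mathbb R$, write
$$V_v(x)=\frac{V(vx)-V(v)}{V(v/2)-V(v)},\qquad h_k(x)=\frac{1-x^k}{k},$$
with $h_0=-\log$. Let $\mathcal D_k$ be the domain of attraction with GPD shape $k$. By \cite[Theorem 1.1.6]{dHF}, $F\in\mathcal D_k$ if and only if $U_v$ is defined for small $v$ and
\begin{equation}\label{doa}
U_v(x)\longrightarrow h_k(x)/h_k(1/2)\quad\text{as } v\downarrow0,\text{ for all }x>0.
\end{equation}

The standard GPD has distribution function $G_k$ and quantile function $q_k(s)=h_k(1-s)=\int_0^s(1-y)^{k-1}dy$. Let $\mu_n(k)$ be the expected mean/max statistic of $n$ independent draws from $G_k$. For $0<s<s'<1$, the ratio $q_k(s)/q_k(s')$ increases strictly and continuously from $0$ to $1$ as $k$ runs through $\mathbb R$. Hence $\mu_n$ is an increasing bijection from $\mathbb R$ onto $(1/n,1)$ for $n\ge2$.

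\begin{theorem}\label{main}
Fix $n\ge2$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $F\in\mathcal D_k$ for some $k\in\mathbb R$.
\item[(b)] The limits $m_j=\lim_{N\to\infty}\E\tau_{j,N}$ exist for $j=n-1$ and $j=n$, and $1/n<m_n<1$.
\end{itemize}
In this case $m_{n-1}=\mu_{n-1}(k)$ and $m_n=\mu_n(k)$.
\end{theorem}

The excluded limits $1/n$ and $1$ do occur, for $U(v)=e^{1/v}$ and $U(v)=-e^{-1/v}$ respectively.\\

If $n\ge2$ independent variables have a positive and strictly increasing quantile function $q$, conditioning on their maximum gives
\begin{equation}\label{mean}
1-\E\tau=(n-1)\int_0^1 s^{n-2}d_q(s)\,ds,\qquad d_q(s)=\int_0^s\Big(1-\frac{q(y)}{q(s)}\Big)dy .
\end{equation}
When the threshold is lowered, a new observation enters with excess zero, which changes neither the sum nor the maximum. The derivative of \eqref{mean} with respect to the threshold therefore involves the statistic of order $n-1$. This is the source of the second identity in the next lemma, whose proof is in the Appendix.

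\begin{lemma}\label{family}
Assume (b) and set $a=(1-m_n)/(n-1)$ and $b=nm_n/(n-1)-m_{n-1}$. There are a constant $c>0$ and a set $\mathcal V$ of $C^1$ functions on $(0,\infty)$, with $V'<0$, $V(1)=0$ and $V(1/2)=1$, such that:
\begin{itemize}
\item[(i)] $U_v$ is defined for small $v$, and every sequence $v_j\downarrow0$ has a subsequence along which $U_{v_j}$ converges pointwise to an element of $\mathcal V$.
\item[(ii)] $\mathcal V$ is stable under $V\mapsto V_v$ for all $v>0$, and compact for the locally uniform convergence of $V$ and $V'$.
\item[(iii)] For $V\in\mathcal V$, the function $q(s)=V(1-s)/|V'(1)|$ satisfies $q(s)\ge cs$ on $[0,1)$, and
\begin{equation}\label{ident}
\int_0^1 s^{n-2}d_q(s)\,ds=a,\qquad \int_0^1 s^{n-2}\frac{d_q(s)}{q(s)}\,ds=b .
\end{equation}
\end{itemize}
\end{lemma}

We combine the two integrands as follows. With $k_+=\max(k,0)$, let
$$J_kq(s)=d_q(s)\Big(\frac1{q(s)}-k_+\Big),\qquad g_k(z)=\frac{(1-k_+z)_+}{z^2}\int_0^zG_k(y)\,dy ,$$
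and $\mathcal J_k(q)=\int_0^1s^{n-2}J_kq(s)\,ds$. Any $q$ satisfying \eqref{ident} has $\mathcal J_k(q)=b-k_+a$ for every $k$.

\begin{lemma}\label{comp}
We have $g_k'(z)<0$ whenever $z>0$ and $k_+z<1$. Let $q$ be continuous and strictly increasing with $q(0)=0$, and let $0<s<1$. If $q\le q_k$ on $[0,s]$, then
$$J_kq(s)\ \ge\ g_k(q(s))\ \ge\ g_k(q_k(s))=J_kq_k(s).$$
If $q\ge q_k$ on $[0,s]$, both inequalities are reversed. In either case the second one is strict unless $q(s)=q_k(s)$.
\end{lemma}

\noindent\textit{Proof.} The function $H(z)=(1-k_+z)G_k(z)$ vanishes at $0$ and is strictly concave where $k_+z<1$. Indeed, $G_k$ has a decreasing density if $k\le0$, while $H=w-w^{1+1/k}$ with $w=1-kz$ if $k>0$. In
$$g_k(z)=\int_0^1\frac{1-k_+z}{1-k_+yz}\cdot\frac{H(yz)}{z}\,dy,$$
both factors are positive. As functions of $z$, the first is nonincreasing and the second has a negative derivative. Thus $g_k'<0$. Next,
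$$J_kq(s)=\frac{1-k_+q(s)}{q(s)^2}\int_0^{q(s)}q^{-1}(y)\,dy .$$
If $q\le q_k$ on $[0,s]$, then $k_+q(s)<1$ and $q^{-1}\ge G_k$ on $[0,q(s)]$, which gives the first inequality. If $q\ge q_k$, then $q^{-1}\le G_k$ on $[0,q(s)]$. This gives the reverse inequality when $k_+q(s)<1$, and otherwise $J_kq(s)\le0=g_k(q(s))$. The rest follows from the monotonicity of $g_k$. \qed\\

\noindent\textit{Proof of Theorem \ref{main}.} That (a) implies (b), with the stated limits, follows from \eqref{doa}, dominated convergence and Lemma \ref{tauber}. Assume (b), fix $V\in\mathcal V$ and put
$$\psi(t)=t-\log\big(V'(e^{-t})/V'(1)\big),\qquad t\in\mathbb R.$$
We shall prove that $\psi(t)=kt$, where $\mu_n(k)=m_n$. This means that $\mathcal V$ consists of the single function $h_k/h_k(1/2)$, and \eqref{doa} then follows from Lemma \ref{family}(i).

Replacing $V$ by $V_{e^{-t}}$ replaces $\psi$ by its shift $\psi(t+\cdot)-\psi(t)$. By Lemma \ref{family}(ii), every sequence of shifts has a subsequence converging locally uniformly to the function attached to an element of $\mathcal V$. In particular $|\psi(t+u)-\psi(t)|=O(1+u)$, uniformly in $t\in\mathbb R$ and $u\ge0$. Since $q'(1-e^{-u})=e^{u-\psi(u)}$, we have for any $k$ and $L$
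\begin{equation}\label{order}
\psi(u)\ge ku\ \text{ on }[0,L]\quad\Longrightarrow\quad q\le q_k\ \text{ on }[0,1-e^{-L}],
\end{equation}
and the same holds with both inequalities reversed.\\

\textbf{Step 1: the tail is nearly Generalized Pareto along a sequence.} Let $k=\liminf_{t\to\infty}\psi(t)/t$, which is finite, and let $\eps>0$. The function $\psi(t)-(k-\eps)t$ tends to $+\infty$, so it attains a minimum on $[1/\eps,\infty)$. Letting $\eps\downarrow0$, we find points $T_j\to\infty$ at which the shifts converge to a function $\psi_1$ with $\psi_1(u)\ge ku$ for $u\ge0$.

There are also arbitrarily large $T$ with $\psi(T)\le(k+\eps)T$. Let $t$ maximize $\psi(t)-(k+2\eps)t$ on $[0,T]$. The maximum is nonnegative and the value at $T$ is at most $-\eps T$, so $T-t\ge1/\eps$ if $T$ is large. Letting $\eps\downarrow0$ gives a limit of shifts $\psi_2$ with $\psi_2(u)\le ku$ for $u\ge0$.

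By \eqref{order} and Lemma \ref{comp}, the existence of $\psi_1$ gives $b-k_+a\ge\mathcal J_k(q_k)$, and that of $\psi_2$ gives the opposite inequality. Equality holds, so the strictness in Lemma \ref{comp} shows that the function $q$ attached to $\psi_1$ is $q_k$. Hence $q_k$ satisfies \eqref{ident}, and $\mu_n(k)=m_n$ by \eqref{mean}. Moreover, $\varphi(t)=\psi(t)-kt$ satisfies
\begin{equation}\label{flat}
\varphi(T_j+u)-\varphi(T_j)\to0\quad\text{locally uniformly in }u\ge0 .
\end{equation}

\textbf{Step 2: a drift cannot last long.} We claim that there is a constant $C$ such that, for $t\in\mathbb R$, $L>0$, $0<\eta\le1$ and either choice of sign,
\begin{equation}\label{drift}
\pm\big(\varphi(t+u)-\varphi(t)\big)\ge\eta u\ \text{ for all }u\in[0,L]\quad\Longrightarrow\quad\eta\le Ce^{-L}.
\end{equation}
Let $l=k\pm\eta$, and let $q$ be attached to the shift of $\psi$ at $t$. By \eqref{order} and Lemma \ref{comp}, $\pm(J_lq_l-J_lq)\le0$ on $(0,1-e^{-L}]$. Both terms are uniformly bounded on $(0,1)$, because $d_q(s)\le s$ and $q(s)\ge cs$, with similar bounds for $q_l$ when $|l-k|\le1$. As $q$ and $q_k$ both satisfy \eqref{ident}, we have $\mathcal J_l(q)=\mathcal J_l(q_k)$. Therefore
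$$\pm\big(\mathcal J_l(q_l)-\mathcal J_l(q_k)\big)\le C_1e^{-L}.$$
On the other hand $\pm(q_k-q_l)\ge0$, so Lemma \ref{comp} gives, for every $s$,
$$\pm\big(J_lq_l(s)-J_lq_k(s)\big)\ge\big|g_l(q_l(s))-g_l(q_k(s))\big| .$$
Fix $s_0\in(0,1/2)$ with $(|k|+1)\,q_{k-1}(2s_0)<1$. The derivatives $g_l'(z)$ and $\partial_lq_l(s)$ are negative and jointly continuous on the compact ranges that arise for $s\in[s_0,2s_0]$. The right side is thus at least a positive constant times $\eta$ on that interval. Integration proves \eqref{drift}.\\

\textbf{Step 3: propagation to all thresholds.} Let $0<\eps\le1$ and choose $L>0$ with $e^{L/2}>2C/\eps$. By \eqref{flat}, every large $T=T_j$ satisfies $|\varphi-\varphi(T)|\le\eps$ on $[T,T+L]$. Put $\beta(t)=\eps e^{(t-T-L)/2}$. Given $t_0<T$, let $t$ minimize $\varphi-\beta$ on $[t_0,T+L]$ and set $L'=T+L-t$. By convexity,
$$\varphi(t+u)-\varphi(t)\ge\beta(t+u)-\beta(t)\ge\tfrac{\eps}{2}e^{-L'/2}\,u,\qquad 0\le u\le L'.$$
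If $L'\ge L$, this contradicts \eqref{drift}. Hence $t>T$, and
$$\varphi(t_0)\ge\varphi(t)-\eps\ge\varphi(T)-2\eps.$$
The same argument applies to $-\varphi$, so $|\varphi-\varphi(T_j)|\le2\eps$ on $(-\infty,T_j]$ for all large $j$. Since $T_j\to\infty$ and $\eps$ is arbitrary, $\varphi$ is constant, equal to $\varphi(0)=0$. \qed

\section{Failure of the criterion for a single large order}\label{sec:one}

For a heavy tail and a large $n$, the mean and the maximum of the excesses depend on quantile levels that differ by a factor $n$. An oscillation of the tail can be tuned so that its effects on the two cancel.

\begin{theorem}\label{counter}
For every sufficiently large $n$, there is a distribution $F$, with a positive continuous density on a half-line, that belongs to no domain of attraction and satisfies, for some $k\in\mathbb R$,
$$\E\tau_{n,N}=\mu_n(k)\quad\text{for all }N>n.$$
\end{theorem}

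\noindent\textit{Proof.} We use a Lyapunov--Schmidt reduction, as in the classical proof of Hopf bifurcation. Let $C^1(\mathbb T)$ be the space of $2\pi$-periodic $C^1$ functions. We look for $U(v)=v^{-\gamma}p(\omega\log v)$ with $0<\gamma<1$, $\omega>0$ and $p$ close to $1$ in $C^1(\mathbb T)$, so that $U'<0$. Put
$$e_p(x,\theta)=x^{-\gamma}p(\theta+\omega\log x)-p(\theta),\qquad
\Phi(p)(\theta)=\int_0^1(1-x)^{n-2}\,\frac{\int_x^1e_p(y,\theta)\,dy}{e_p(x,\theta)}\,dx .$$
By \eqref{mean}, the expectation of $\tau_{n,N}$ given $Y_{(N-n)}=U(v)$ is $1/n+(n-1)\Phi(p)(\omega\log v)$, a number in $(1/n,1)$.

It suffices to find a nonconstant $p$ for which $\Phi(p)$ is constant. Indeed, $U_v$ is periodic in $\log v$, so \eqref{doa} would force $U'$ to be a multiple of a power. The periodic function $\gamma p-\omega p'$ would then be constant, and so would $p$.\\

\textbf{Step 1: linearization.} Let $(\gamma,\omega)$ range over a compact set, and note that $e_1(x)=x^{-\gamma}-1$. We have
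$$e_p(x,\theta)=\int_x^1y^{-\gamma-1}(\gamma p-\omega p')(\theta+\omega\log y)\,dy.$$
For complex $p$ in a small ball around $1$, this gives $|e_p-e_1|\le e_1/2$, while $|\partial_\theta e_p|\le2x^{-\gamma}$ by definition. The quotient in $\Phi$ is thus bounded by $3$, and its derivative in $\theta$ by a constant times $(1-x)/(1-x^\gamma)\le1/\gamma$. So $\Phi$ is a bounded holomorphic map from the ball into $C^1(\mathbb T)$, jointly continuous in $(p,\gamma,\omega)$. By Cauchy's estimates,
$$\Phi(1+f)=\Phi(1)+Af+S(f),$$
where $\|S(f)\|=O(\|f\|^2)$ and $S$ has Lipschitz constant $O(\eps)$ on $\{\|f\|\le\eps\}$. Here $\Phi(1)$ is constant and
$$Af(\theta)=\int_0^1(1-x)^{n-2}\bigg[\frac{\int_x^1e_f(y,\theta)\,dy}{e_1(x)}-\frac{e_f(x,\theta)\int_x^1e_1(y)\,dy}{e_1(x)^2}\bigg]dx .$$
Since $\int_x^1e_1<(1-x)e_1(x)$, the operator $A$ is a negative multiple of the identity plus the convolution with an integrable function on $\mathbb T$. This convolution is compact, and $A$ is norm continuous in $(\gamma,\omega)$.\\

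\textbf{Step 2: a resonance.} We have $Ae^{ij\theta}=\sigma_n(\gamma,j\omega)e^{ij\theta}$, where $\sigma_n(\gamma,t)$ is the last integral with $e_f(x,\theta)$ replaced by $x^{-\gamma+it}-1$. Uniformly in $t\in\mathbb R$ and locally uniformly in $\gamma$, the bracket is then bounded on $(0,1)$ and equals
$$x^\gamma\Big(\frac{\gamma-it}{1-\gamma+it}-\frac{\gamma}{1-\gamma}\,x^{it}+o(1)\Big)\quad\text{as }x\downarrow0 .$$
Substituting $x=y/n$, we obtain as $n\to\infty$, with the same uniformity,
\begin{equation}\label{symbol}
\frac{n^{1+\gamma}(1-\gamma+it)}{\Gamma(1+\gamma)(\gamma-it)}\,\sigma_n(\gamma,t)=1-R(\gamma,t)\,n^{-it}+o(1),
\end{equation}
where
$$R(\gamma,t)=\frac{\gamma(1-\gamma+it)\Gamma(1+\gamma+it)}{(1-\gamma)(\gamma-it)\Gamma(1+\gamma)},\qquad
|R(\gamma,t)|^2=\frac{1+t^2/(1-\gamma)^2}{\prod_{j\ge0}\big(1+t^2/(j+\gamma)^2\big)} .$$
The function $|R(\cdot,1)|$ has a positive derivative and goes from $0$ to $\infty$ on $(0,1)$. Let $\gamma_0$ be the point where it equals $1$. At $\gamma_0$, the denominator of $|R|^2$ minus its numerator is a strictly convex function of $t^2$ that vanishes at $0$ and $1$. So $|R(\gamma_0,t)|<1$ for $|t|>1$. As $R\to0$ when $|t|\to\infty$, locally uniformly in $\gamma$, there is $\delta>0$ with
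\begin{equation}\label{gap}
\sup\{|R(\gamma,t)|:|\gamma-\gamma_0|\le\delta,\ |t|\ge3/2\}<1 .
\end{equation}
For $(\gamma,\alpha)$ in the rectangle $B=[\gamma_0-\delta,\gamma_0+\delta]\times[-1,1]$, take
$$\omega=\frac{2\pi\lfloor(\log n)/2\pi\rfloor+\arg R(\gamma_0,1)+\alpha}{\log n}.$$
Then $\omega\to1$, and \eqref{symbol} at $t=\omega$ converges uniformly on $B$ to $1-e^{-i\alpha}R(\gamma,1)/R(\gamma_0,1)$. The only zero of this limit is $(\gamma_0,0)$. It is nondegenerate, because the derivative in $\alpha$ is $i$ and the derivative in $\gamma$ has a negative real part. Hence, for all large $n$, $\sigma_n(\gamma,\omega)$ has a nonzero winding number along $\partial B$. By \eqref{symbol} and \eqref{gap}, we also have $\sigma_n(\gamma,j\omega)\ne0$ on $B$ for all $|j|\ge2$. Fix such an $n$.\\

\textbf{Step 3: the nonlinear equation.} Let $X$ be the space of real functions in $C^1(\mathbb T)$ whose Fourier coefficients of orders $0,\pm1$ vanish, and let $\Pi$ be the Fourier projection onto $X$. The operator $A$ is injective on $X$, hence invertible there by the Fredholm alternative, and its inverse is norm continuous on $B$. For $p=1+\eps\cos+f$ with $f\in X$, the equation $\Pi\Phi(p)=0$ reads
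$$f=-A^{-1}\Pi S(\eps\cos+f).$$
For small $\eps>0$, the right side is a contraction of $\{f\in X:\|f\|\le\eps\}$, uniformly on $B$. Its fixed point depends continuously on $(\gamma,\alpha)$.

With this choice of $f$, the Fourier coefficient of order $1$ of $\Phi(p)$ is a continuous function on $B$, equal to $\frac\eps2\sigma_n(\gamma,\omega)+O(\eps^2)$. For small $\eps$ it has a nonzero winding number along $\partial B$, so it vanishes at some point of $B$. At that point the real function $\Phi(p)$ is constant, while $p$ is not. \qed\\

The proof does not locate the first order at which a single expectation fails. Theorem \ref{main} shows that this order is larger than $2$.

\section{Applications}\label{sec:appli}

\subsection{Characterization by a single statistic}

Split $N^2$ observations of an independent sequence with distribution $F$ into $N$ blocks of size $N$. Let $\bar\tau_N$ be the average of $\tau_{2,N}$ over the blocks.

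\begin{corollary}
For each $k\in\mathbb R$, $F\in\mathcal D_k$ if and only if $\bar\tau_N\to\mu_2(k)$ almost surely, or equivalently in probability.
\end{corollary}

\noindent\textit{Proof.} Hoeffding's inequality and the Borel--Cantelli lemma give $\bar\tau_N-\E\tau_{2,N}\to0$ almost surely, for any $F$. Apply Theorem \ref{main} with $n=2$. \qed\\

Thus one explicit statistic, with limit set $(1/2,1)$, is enough in the problem posed by Lo \cite{Lo}. The two transitional cases of \cite{RS} correspond to $\mu_2(0)=\log2$ and $\mu_2(1)=3/4$.

\subsection{Fixed thresholds}

For a continuous $F$ with right endpoint $r\le\infty$, consider
$$\rho(u)=\E\bigg(\frac{\min(Y_1,Y_2)-u}{\max(Y_1,Y_2)-u}\ \bigg|\ Y_1>u,\ Y_2>u\bigg),\qquad u<r.$$
Unlike the mean excess function, it is finite however heavy the tail is.

\begin{corollary}
A continuous $F$ belongs to $\mathcal D_k$ if and only if $\rho(u)\to2\mu_2(k)-1$ as $u\uparrow r$. In particular, it belongs to some domain of attraction if and only if $\rho$ has a limit in $(0,1)$.
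\end{corollary}

\noindent\textit{Proof.} Necessity follows from the weak convergence of the rescaled excesses to $G_k$. Conversely, in the notation of the Appendix, $M_2(U,v)=(1+\rho(U(v)))/2$. Lemma \ref{tauber} and Theorem \ref{main} complete the proof. \qed

\appendix

\section{Limits of the rescaled tail}

For a nonincreasing function $V$, put
$$M_j(V,v)=\int_{(0,1)^j}\tau\big(V(v\xi_1)-V(v),\dots,V(v\xi_j)-V(v)\big)\,d\xi .$$

\subsection{From sample sizes to thresholds}

The use of Karamata's theorem in this step follows \cite{KM,IMR}.

\begin{lemma}\label{tauber}
$\E\tau_{j,N}\to m$ as $N\to\infty$ if and only if $M_j(U,v)\to m$ as $v\downarrow0$.
\end{lemma}

\noindent\textit{Proof.} Adding the same positive number to all coordinates does not decrease $\tau$. Writing $v^jM_j(U,v)$ as an integral over $(0,v)^j$, we see that it is nondecreasing in $v$. Let $H(t)$ be its value at $v=1-e^{-t}$, and let $\widehat H(s)=s\int_0^\infty e^{-st}H(t)\,dt$. Represent the sample as the image under $U$ of uniform variables and condition on the $(j+1)$-th smallest of them. This gives
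$$\E\tau_{j,N}=(N-j)\binom Nj\int_0^1v^jM_j(U,v)(1-v)^{N-j-1}dv=\binom Nj\widehat H(N-j).$$
Since $\widehat H$ is monotone, the first convergence means that $\widehat H(s)\sim m\,j!\,s^{-j}$ as $s\to\infty$. By Karamata's Tauberian theorem \cite[Theorem 1.7.1$'$]{BGT}, for a nondecreasing $H$ this is equivalent to $H(t)\sim mt^j$ as $t\downarrow0$. \qed

\subsection{Comparison of increments}

Write $\Delta_v(x,y)=U(vx)-U(vy)$ for $0<x<y$.

\begin{lemma}\label{incr}
Let $n\ge2$ and suppose that $M_n(U,v)\to m\in(1/n,1)$. For all $x<y$ and $x'<y'$ in $(0,\infty)$, there is a constant $K$ such that, for all small $v$,
\begin{equation}\label{K}
0<\Delta_v(x,y)\le K\Delta_v(x',y').
\end{equation}
\end{lemma}

\noindent\textit{Proof.} Write $[x,y]\preceq[x',y']$ if the second inequality holds for some $K$ and all small $v$. This relation is transitive, invariant under a common dilation, and stable under unions of adjacent intervals on the left.

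Let $\eps=(1-m)/2$ and $0<\eta<\eps/(2n)$. For small $v$, there is $\xi\in[\eta,1-\eta]^n$ for which $z_i=U(v\xi_i)-U(v)$ satisfies $1-\tau(z)\ge\eps$. Otherwise we would have $1-M_n(U,v)\le\eps+2n\eta<1-m$. Since $1-\tau(z)\le(\max z-\min z)/\max z$, we get
$$\Delta_v(\eta,1-\eta)>0\quad\text{and}\quad\Delta_v(\eta,1-\eta)\ge\eps\Delta_v(1-\eta,1).$$
Dilating repeatedly by $1/(1-\eta)$ gives
\begin{equation}\label{right}
[\eta,y]\preceq[\eta,1]\quad\text{for all }y>1.
\end{equation}

We next show that $[1-\delta,1]\preceq[1,1+\delta]$ for every sufficiently small $\delta>0$. If this fails for some $\delta$, then $\Delta_v(1-\delta,1)>0$ and $\Delta_v(1,1+\delta)/\Delta_v(1-\delta,1)\to0$ along a sequence $v\downarrow0$. For $0\le t\le\delta$, put $z_i=U(v\xi_i)-U(v(1+t))$. By assumption,
$$\int_{(0,1+t)^n}\Big(\tau(z)-\frac1n\Big)d\xi\longrightarrow\Big(m-\frac1n\Big)(1+t)^n .$$
The set where $\min\xi_i>1-\delta$ contributes at most $(2\delta)^n$. On its complement, let $z_i'=(U(v\xi_i)-U(v))_+$. Then $\max z'\ge\Delta_v(1-\delta,1)$ and $0\le z_i-z_i'\le\Delta_v(1,1+\delta)$, so $\tau(z)-\tau(z')\to0$ uniformly.

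Split the integral of $\tau(z')-1/n$ over this complement according to the number $j$ of coordinates of $\xi$ in $(1,1+t)$. These coordinates have $z_i'=0$, so the $j$-th part is $t^j$ times a number independent of $t$. The case $j=n$ does not occur, and $j=n-1$ gives $\tau(z')=1/n$. The integral is therefore a polynomial in $t$ of degree at most $n-2$. Taking the finite difference of order $n-1$ with step $\delta/(n-1)$, we obtain in the limit
$$\Big(m-\frac1n\Big)\,n!\,\Big(\frac{\delta}{n-1}\Big)^{n-1}\le2^{n-1}(2\delta)^n,$$
which is false for small $\delta$.

With $\lambda=1+\delta$, it follows that $[1/\lambda,1]\preceq[1,\lambda]$, and by iteration $[x,1]\preceq[1/\lambda,1]$ for all $x<1$. Together with \eqref{right}, this gives $[x,y]\preceq[1/\lambda,1]$ for all $x<y$. Every interval contains a dilate of $[1/\lambda,1]$ if $\delta$ is small enough, so any two intervals are comparable. Positivity follows from that of $\Delta_v(\eta,1-\eta)$. \qed

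\subsection{Regularity of the limits}

\noindent\textit{Proof of Lemma \ref{family}.} By Lemma \ref{tauber}, Lemma \ref{incr} applies. Let $\mathcal V$ be the set of strictly decreasing functions $V$ on $(0,\infty)$ such that $V(1)=0$, $V(1/2)=1$ and, for every $v>0$, the increments of $V$ satisfy \eqref{K} with the same constants and $M_j(V,v)=m_j$ for $j=n-1,n$. This set is stable under $V\mapsto V_v$. The inequalities \eqref{K} give locally uniform bounds and keep pointwise limits strictly decreasing. Helly's selection theorem and dominated convergence then yield (i), and show that $\mathcal V$ is sequentially compact for pointwise convergence.\\

\textbf{Step 1: differentiation.} For $V\in\mathcal V$, let
$$Q(x,v)=V(x)-V(v),\qquad D(x,v)=\int_x^v\frac{Q(x,y)}{Q(x,v)}\,dy\le v-x.$$
By \eqref{mean}, for $j\in\{n-1,n\}$ with $j\ge2$,
\begin{equation}\label{Aj}
(j-1)\int_0^v(v-x)^{j-2}D(x,v)\,dx=(1-m_j)v^j .
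\end{equation}
For $x<v<w$, we have
$$D(x,w)-D(x,v)=\int_v^w\frac{Q(x,y)}{Q(x,w)}\,dy-Q(v,w)\frac{D(x,v)}{Q(x,w)} .$$
Subtracting the identities \eqref{Aj} of order $n$ at $w$ and at $v$ therefore gives
\begin{align*}
Q(v,w)&\int_0^v(v-x)^{n-2}\frac{D(x,v)}{Q(x,w)}\,dx\\
={}&\int_0^v(v-x)^{n-2}\int_v^w\frac{Q(x,y)}{Q(x,w)}\,dy\,dx+\int_v^w(w-x)^{n-2}D(x,w)\,dx\\
&+\int_0^v\big[(w-x)^{n-2}-(v-x)^{n-2}\big]D(x,w)\,dx-a(w^n-v^n).
\end{align*}
For $v,w$ in a compact subset of $(0,\infty)$, the right side is $O(w-v)$ and the integral on the left is bounded away from zero. So $V$ is locally Lipschitz.

Divide by $w-v$ and let $w\downarrow v$. By \eqref{Aj} of order $n-1$, or by $m_1=1$ if $n=2$, the right side tends to
$$\Big(\frac1{n-1}+1-m_{n-1}-na\Big)v^{n-1}=bv^{n-1}.$$
By monotone convergence on the left, $-V$ has at every $v$ the right derivative
\begin{equation}\label{deriv}
\varrho_V(v)=\frac{bv^{n-1}}{\Psi_V(v)},\qquad\Psi_V(v)=\int_0^v(v-x)^{n-2}\frac{D(x,v)}{Q(x,v)}\,dx\in(0,\infty].
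\end{equation}
As $V$ is strictly decreasing, $b>0$.\\

\textbf{Step 2: a lower bound on the slope.} We claim that there is $\theta\in(0,1)$ with $V(x)\ge\theta(1-x)$ on $(0,1)$ for all $V\in\mathcal V$. If this fails for some $\theta$ and $V$, then $V(x)+\theta x$ attains its minimum over $(0,1]$ at a point $v\in(1/2,1)$. There $\varrho_V(v)\le\theta$, and $Q(x,v)\ge\theta(v-x)$ for all $x<v$. For $0<\delta<1$ and $x\le(1-\delta)v$, \eqref{K} also gives
$$Q(x,v)\ge Q(v/2,2v)/K_\delta\ge1/K_\delta,$$
with $K_\delta$ independent of $V$ and $v$. Splitting the integral at $(1-\delta)v$, we get $\Psi_V(v)\le\delta/\theta+K_\delta$. By \eqref{deriv},
$$2^{1-n}b\le\delta+\theta K_\delta.$$
This is impossible if first $\delta$ and then $\theta$ are chosen small enough.\\

\textbf{Step 3: continuity of the derivative.} The integrand of $\Psi_V(1)$ is now bounded by $1/\theta$. By dominated convergence, $V\mapsto\varrho_V(1)$ is positive and sequentially continuous on $\mathcal V$, hence bounded. Pointwise convergence in $\mathcal V$ is locally uniform, since the functions are monotone and continuous. Consequently
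$$\varrho_V(v)=\varrho_{V_v}(1)\,\frac{V(v/2)-V(v)}{v}$$
is positive and jointly continuous in $(V,v)$. Thus each $V$ is $C^1$ with $V'<0$, and (ii) holds. Step 2 gives $q(s)\ge cs$ with $c=\theta/\max_{\mathcal V}\varrho_V(1)$. Finally, the identities \eqref{ident} are \eqref{Aj} and \eqref{deriv} at $v=1$. \qed

\begin{thebibliography}{99}
\bibitem{BdH} A. A. Balkema and L. de Haan. Residual life time at great age. \textit{Ann. Probab.}, 2:792--804, 1974.
\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. \textit{Regular Variation}. Cambridge University Press, 1987.
\bibitem{BT} N. H. Bingham and J. L. Teugels. Conditions implying domains of attraction. In \textit{Proceedings of the Sixth Conference on Probability Theory (Bra\c{s}ov, 1979)}, 1981.
\bibitem{DS} D. Drasin and D. F. Shea. Convolution inequalities, regular variation and exceptional sets. \textit{J. Analyse Math.}, 29:232--293, 1976.
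\bibitem{GR} S. Ghosh and S. I. Resnick. When does the mean excess plot look linear? arXiv:1011.6447.
\bibitem{dH} L. de Haan. \textit{On Regular Variation and Its Application to the Weak Convergence of Sample Extremes}. Mathematical Centre Tracts 32, 1970.
\bibitem{dHF} L. de Haan and A. Ferreira. \textit{Extreme Value Theory: An Introduction}. Springer, 2006.
\bibitem{IMR} Y. Ipsen, R. Maller and S. Resnick. Ratios of ordered points of point processes with regularly varying intensity measures. arXiv:1707.09653.
\bibitem{KM} P. Kevei and D. M. Mason. The limit distribution of ratios of jumps and sums of jumps of subordinators. \textit{ALEA}, 11:631--642, 2014.
\bibitem{Lo} G. S. Lo. How many statistics are needed to characterize the univariate extremes. arXiv:1201.5962.
\bibitem{M} D. M. Mason. Laws of large numbers for sums of extreme values. \textit{Ann. Probab.}, 10:754--764, 1982.
\bibitem{OSZ} J. Oorschot, J. Segers and C. Zhou. Tail inference using extreme U-statistics. arXiv:2203.08505.
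\bibitem{P} J. Pickands III. Statistical inference using extreme order statistics. \textit{Ann. Statist.}, 3:119--131, 1975.
\bibitem{RS} P. Rochet and I. Serra. The mean/max statistic in extreme value analysis. arXiv:1606.08974.
\bibitem{SS} B. Smid and A. J. Stam. Convergence in distribution of quotients of order statistics. \textit{Stochastic Process. Appl.}, 3:287--292, 1975.
\end{thebibliography}

\end{document}
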